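# Proper Efficiency Outside a Fixed Null Set in Convex and Mixed-Integer Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

Engau proved that maximizers of an expected value are properly efficient almost everywhere: each competing solution has large tradeoffs only on a small set of scenarios. That set depends on the competitor, and we show that tradeoffs can still be unbounded in every scenario. We remove this dependence for criteria that are continuous and integrable in the scenario and concave in the decision, on any feasible set with finite Helly number $h$. This includes convex programs with $k$ integer and $d$ continuous variables, for which $h\le 2^k(d+1)$. The supremum over all competitors of the ratio between scenario gain and *expected* loss has expectation at most $180(h-1)$, and linear growth in $h$ is unavoidable. For convex feasible sets in $\mathbb R^n$, this yields both directions of Geoffrion's theorem for infinitely many criteria and bounded positive densities. For compact scenario sets and *worst-case* loss, we obtain the bound $h-1$, show that it is sharp on every closed feasible set with Helly number $h$, and characterize the solutions of the augmented Tchebycheff method.

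*Key words:* proper efficiency; tradeoffs; stochastic optimization; mixed-integer programming; Helly number; weighted sum method; augmented Tchebycheff norm

*MSC2000 subject classification:* Primary: 90C29; secondary: 90C15, 90C11, 52A35

## 1. Introduction

An expected value is a weighted sum with one criterion for each scenario. Stochastic programs can therefore be examined through proper efficiency, which Kuhn and Tucker [13] and Geoffrion [11] introduced to exclude solutions that admit arbitrarily large gains per unit of loss. For finitely many criteria, Geoffrion proved that maximizers of positively weighted sums are properly efficient. He also proved the converse for concave criteria on a convex set.

Winkler [18] observed that the first statement fails for a continuum of criteria. Engau treated countably many criteria by letting the tradeoff bound depend on the criterion [8], and then introduced proper efficiency almost everywhere for compact scenario sets [9]. His main results establish this property for expected-value maximizers when the density is bounded away from zero, and for augmented Tchebycheff solutions when the weights are also bounded above [9, Theorems 4 and 5]. He further showed that convexity does not suffice for weighting methods to find all properly efficient solutions [9, Example 4].

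A separate line of work uses Helly's theorem to reduce the number of relevant criteria. Examples include the convex games of Bohnenblust, Karlin and Shapley [3] and the descriptions of efficient sets by Ward [17] and Ehrgott and Nickel [7]. The scenario approach of Calafiore and Campi [4] rests on the same principle, and De Loera *et al.* [5] extend it to sets with finite Helly number. For finite-dimensional linear families of functions, dimension bounds on the integral of a pointwise supremum are also known, as bounds on total sensitivity [14] and on information storability [15]. These are the closest precedents for our inequalities and account for their order when the problem can be linearized.

### 1.1. Motivation and Scope of Paper

As noted in [9], the exceptional scenarios in the definition of proper efficiency almost everywhere may depend on the competing solution. Hence the definition does not say whether, after a scenario is observed, the tradeoffs against *all* alternatives are bounded. Example 1 shows that they can be unbounded in every scenario, even for a smooth problem in one variable. We ask when one null set serves for all competitors, how large the remaining tradeoffs can be, and which tradeoff conditions characterize the two scalarization methods.

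### 1.2. Main Contributions and Outline

Our results concern outcome sets with Helly number at most $h$ in the sense of Definition 1. Concave criteria on a feasible set with Helly number at most $h$ always produce such a set.

1. At an expected-value maximizer, one function with expectation at most $180(h-1)$ bounds the ratio of gain to expected loss for all competitors (Theorem 2). The density need only be positive, and the scenario set need not be compact.
2. For convex problems, almost sure finiteness of this tradeoff function characterizes optimality for a bounded positive density. Its integrability characterizes optimality for a density that is also bounded away from zero (Theorem 3).
3. For compact scenario sets and the worst-case loss used in [9], we prove sharp mean and tail bounds for both scalarizations (Theorems 4 and 6).
4. For compact scenario sets, proper efficiency almost everywhere is equivalent both to bounded tradeoffs in each scenario outside a fixed null set and to optimality in some augmented Tchebycheff problem (Theorem 5).

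The Helly assumption is not made in [9], but the stronger conclusions fail without it. For arbitrary outcome sets, Proposition 2 recovers the conclusions of [9] without uniform bounds on the density. Section 2 develops the finite-dimensional tools, Section 3 introduces the tradeoff functions, Section 4 proves the main results, and Section 5 concludes.

## 2. Proper Efficiency for Finitely Many Criteria

Throughout, $h\ge2$ is an integer and $a^\pm=\max\{\pm a,0\}$. A vector or function *dominates* another if it is at least as large in every component.

The Helly number $H(X)$ of a set $X\subseteq\mathbb R^n$ is the least $m$ with the following property: a finite family of convex sets has a common point in $X$ whenever every subfamily of at most $m$ sets does. Helly's theorem gives $H(X)\le n+1$ for convex $X$. More generally,

$$H\big(C\cap(\mathbb Z^k\times\mathbb R^d)\big)\le 2^k(d+1)$$

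for every convex set $C$, by results of Doignon [6], Hoffman [12] and Averkov and Weismantel [1, Theorem 1.1]. We use a version that refers only to outcomes.

**Definition 1.** Let $Y$ be a set of real functions on a common domain. Its *Helly number* $\eta(Y)$ is the least $m\ge1$ such that, for all $y_0,\dots,y_m\in Y$, there exist $y\in Y$ and probability vectors $\theta^0,\dots,\theta^m$ with

$$y\ge\sum_{i=0}^m\theta^j_i\,y_i\quad\text{and}\quad\theta^j_j=0\qquad\text{for }j=0,\dots,m.\tag{1}$$

If there is no such $m$, then $\eta(Y)=\infty$.

This property passes from $m$ to $m+1$ by ignoring the last function, and it is invariant under translation. A *concave problem on $X$* is an outcome set $Y=\{f(x,\cdot):x\in X\}$ in which each $f(\cdot,t)$ is real-valued and concave on $\operatorname{conv}X$.

**Proposition 1.** *(i) Every concave problem on $X$ satisfies $\eta(Y)\le H(X)$.*

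*(ii) If every component of $\Phi:\operatorname{conv}Y\to\mathbb R^p$ is concave and nondecreasing, then $\eta(\Phi(Y))\le\eta(Y)$.*

*Proof.* For (i), let $m=H(X)<\infty$ and $x_0,\dots,x_m\in X$. Any $m$ of the sets $\operatorname{conv}\{x_i:i\ne j\}$ share one of these points. Hence all of them share some $x\in X$, and concavity gives (1) with $y=f(x,\cdot)$. For (ii), apply $\Phi$ to (1). $\square$

### 2.1. Characterization of Supporting Weights

For $0\in Z\subseteq\mathbb R^p$, the weights for which the outcome $0$ is optimal form the closed convex pointed cone

$$W(Z)=\{w\in\mathbb R^p_+:\langle w,z\rangle\le0\text{ for all }z\in Z\}.$$

Every element of this cone is a sum of vectors on its extreme rays. We write $\sigma(z)=-\sum_i z_i$, and $\|\cdot\|$ denotes the Euclidean norm. The next proof uses the maximal determinant argument of Auerbach's lemma.

**Lemma 1.** *Let $p\ge2$, and suppose that $\mathbf 1=(1,\dots,1)$ spans an extreme ray of $W(Z)$. For every $\epsilon>0$ there exist $z^i\in Z$, $s_i>0$ and $c^i\in\mathbb R^p$, for $i=1,\dots,p-1$, such that*

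$$0\le s_i\sigma(z^i)\le1,\qquad\|c^i\|\le\epsilon,\qquad\langle c^i,s_jz^j\rangle=\begin{cases}1&\text{if }i=j,\\0&\text{if }i\ne j.\end{cases}$$

*Proof.* Let $\pi$ be the orthogonal projection onto $E=\mathbf 1^\perp$, and put

$$B=\{s\,\pi(z):z\in Z,\ s>0,\ s\sigma(z)\le1\}.$$

Suppose that $|\langle v,b\rangle|\le C$ for some nonzero $v\in E$ and all $b\in B$. Then $|\langle v,z\rangle|\le C\sigma(z)$ for all $z\in Z$, including those with $\sigma(z)=0$. Thus $\mathbf 1\pm\tau v\in W(Z)$ for small $\tau>0$, contrary to extremality. It follows that $\operatorname{conv}(B\cup-B)$ lies in no half-space of $E$, and so equals $E$.

Choose a finite set $B_0\subseteq B$ such that $\operatorname{conv}(B_0\cup-B_0)$ contains the ball in $E$ of radius $1/\epsilon$ about zero. Among the bases of $E$ contained in $B_0$, choose one with largest absolute determinant, say $b^i=s_i\pi(z^i)$. Let $c^i\in E$ be the dual basis. Cramer's rule gives $|\langle c^i,b\rangle|\le1$ on $B_0$, and hence on the ball. Therefore $\|c^i\|\le\epsilon$. $\square$

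**Theorem 1.** *If $0\in Z\subseteq\mathbb R^p$ and $\eta(Z)\le h$, then every vector in $W(Z)$ is a sum of vectors in $W(Z)$ that each have at most $h$ nonzero components.*

*Proof.* Suppose that a vector $w$ on an extreme ray has more than $h$ nonzero components. Delete the criteria with $w_i=0$ and multiply the others by $w_i$. This preserves $\eta(Z)\le h$ and identifies the new weight cone with a face of the old one. We may therefore assume that $w=\mathbf 1$ and $p>h$.

Apply Lemma 1 with $\epsilon<1/(2h)$, and apply (1) to $z^0=0,z^1,\dots,z^h$. We obtain $z\in Z$ with

$$z\ge u^j:=\sum_{i=1}^h a^j_i\,s_iz^i\qquad\text{for }j=0,\dots,h,$$

where $a^j_i=\theta^j_i/s_i$. Let $a$ be the largest of these coefficients. It is positive because $\theta^0_0=0$. Since $z-u^j\ge0$ and $\sigma(z)\ge0$,

$$\|z-u^j\|\le\sigma(u^j)-\sigma(z)\le ha\qquad\text{for all }j.$$

Choose $j$ and $l\ge1$ with $a^j_l=a$. Because $a^l_l=0$, we reach the contradiction

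$$a=\langle c^l,u^j-u^l\rangle\le2\epsilon ha<a.\qquad\square$$

### 2.2. Consequences for Mixtures and Tradeoffs

The first consequence extends the Helly property from outcomes to their nonnegative combinations.

**Corollary 1.** *Let $0\in Z\subseteq\mathbb R^p$ with $\eta(Z)\le h$, and let $\Gamma$ be the closed convex cone generated by $Z$. Suppose that on every set of at most $h$ coordinates, the vector $a\in\mathbb R^p$ is dominated by some point of $\Gamma$. Then $a\in\operatorname{cl}(\Gamma-\mathbb R^p_+)$.*

*Proof.* We have $\langle w,a\rangle\le0$ for every $w\in W(Z)$ with at most $h$ nonzero components. By Theorem 1, this holds for all $w\in W(Z)$. Since $W(Z)$ is the polar cone of $\Gamma-\mathbb R^p_+$, the bipolar theorem applies. $\square$

The second consequence follows by applying Geoffrion's estimate to each sparse weight vector.

**Corollary 2.** *Let $0\in Z\subseteq\mathbb R^p$ with $\eta(Z)\le h$, let $q\in W(Z)$ be a probability vector, and put*

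$$m_i=\inf\{m\ge0:z_i\le m\max\nolimits_j z_j^-\text{ for all }z\in Z\}.$$

*Then*

$$\sum_{i:\,q_i>0}q_im_i\le h-1,\qquad\text{and}\qquad\sum_{i:\,m_i>\delta}q_i\le\frac{h-1}{1+\delta}\quad\text{for all }\delta\ge h-1.$$

*Proof.* The numbers $m_i$ do not depend on $q$, and both sums are linear in $q$. By Theorem 1, we may thus assume that $q$ has at most $h$ nonzero components. For $z\in Z$,

$$q_iz_i\le-\sum_{j\ne i}q_jz_j\le(1-q_i)\max_j z_j^-.$$

Hence $q_im_i\le1-q_i$ whenever $q_i>0$, and summation gives the first bound. If also $m_i>\delta\ge h-1$, then $q_i<1/(1+\delta)\le1/h$. At most $h-1$ positive components can be this small, which gives the second bound. $\square$

## 3. Proper Efficiency for Infinitely Many Criteria

Let $T$ be a separable metric space of scenarios. Let $\lambda$ be a Borel probability measure on $T$ that is positive on nonempty open sets; it takes the role of Lebesgue measure in [9]. Let $Y$ be a set of continuous, $\lambda$-integrable functions on $T$. An outcome $\bar y\in Y$ is *efficient* if no other outcome dominates it.

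A *weight function* is a Borel function $w>0$ such that $\mathrm dQ=w\,\mathrm d\lambda$ is a probability measure under which all outcomes are integrable. The weighting method solves

$$\max\int_T wy\,\mathrm d\lambda\quad\text{subject to }y\in Y.\tag{P$_w$}$$

Its solutions are efficient, because a nonzero continuous function $y-\bar y\ge0$ has positive $Q$-integral. For compact $T$, we also consider

$$\max\int_T wy\,\mathrm d\lambda-\alpha\sup_{t\in T}\{v(t)(u(t)-y(t))\}\quad\text{subject to }y\in Y,\tag{P$_\infty$}$$

where $\alpha\ge0$ and the functions $u$ and $v\ge0$ are bounded. The case $\alpha=0$ is $(\mathrm P_w)$.

Fix an efficient outcome $\bar y$. The *worst-case loss* and *expected loss* of a competitor $y$ are

$$L(y)=\sup_{t\in T}(\bar y(t)-y(t))^+,\qquad L_Q(y)=\int_T(\bar y-y)^+\,\mathrm dQ.$$

Both are positive unless $y=\bar y$. With the conventions $0/0=0$ and $a/\infty=0$, put $\xi_y=(y-\bar y)/L(y)$ and define the *tradeoff functions*

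$$M(t)=\sup_{y\in Y}\xi_y(t),\qquad M_Q(t)=\sup_{y\in Y}\frac{y(t)-\bar y(t)}{L_Q(y)}.$$

They are lower semicontinuous and satisfy $0\le M\le M_Q$. We write $L_\lambda$ and $M_\lambda$ when $w=1$. For compact $T$, proper efficiency in the sense of Winkler [18] means that $M$ is bounded. The weaker notion of [9] takes the following form.

**Definition 2 (Engau [9]).** For compact $T$, an efficient outcome is *properly efficient almost everywhere* if $\sup_{y\in Y}\lambda(\xi_y>\delta)\to0$ as $\delta\to\infty$.

We instead take the supremum over competitors before measuring the exceptional set.

**Definition 3.** An efficient outcome is *pointwise properly efficient* if $M<\infty$ outside a $\lambda$-null set. It is *properly efficient in mean* if $M_\lambda<\infty$ outside a $\lambda$-null set.

Proper efficiency in mean implies pointwise proper efficiency, which for compact $T$ implies Definition 2. For finite $T$, all three agree with Geoffrion's definition. The weakest property needs no structural assumption, as the following quantitative form of [9, Theorems 4 and 5] shows.

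**Proposition 2.** *Let $T$ be compact, let $\bar y$ be optimal in $(\mathrm P_\infty)$, and put $\kappa=\alpha\sup v$. Then $\bar y$ is efficient and*

$$\int_T(y-\bar y)\,\mathrm dQ\le\kappa L(y)\qquad\text{for all }y\in Y.\tag{2}$$

*Moreover, $Q(\xi_y>\delta)\le(1+\kappa)/(1+\delta)$ for all $y\in Y$ and $\delta\ge0$, and $\bar y$ is properly efficient almost everywhere.*

*Proof.* As in [9, (6)], inequality (2) follows from optimality and

$$\sup v(u-y)-\sup v(u-\bar y)\le(\sup v)L(y).$$

If $y\ge\bar y$, then (2) and continuity force $y=\bar y$. The function $1+\xi_y$ is nonnegative and has $Q$-integral at most $1+\kappa$, so Markov's inequality gives the tail bound. Definition 2 follows because the finite measure $\lambda$ is absolutely continuous with respect to $Q$. $\square$

In this generality, the conclusion cannot be strengthened to Definition 3.

**Example 1.** Let $X=T=[0,1]$, with Lebesgue measure and $w=1$. Let $\phi_1,\phi_2,\dots$ be polynomials with integral zero that are dense among the continuous functions with integral zero. Choose nonzero smooth functions $\psi_j\ge0$ supported in $(1/(j+1),1/j)$. If $\epsilon_j>0$ decreases fast enough, then

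$$f(x,t)=\sum_j\epsilon_j\psi_j(x)\phi_j(t)$$

is smooth. All expected values vanish, so $\bar y=f(0,\cdot)=0$ is optimal. For every $t$, there are continuous functions with integral zero that are bounded below by $-1$ and arbitrarily large at $t$. Tradeoff ratios are invariant under positive scaling, so density gives $M(t)=\infty$ for *every* $t$.

The same outcomes arise on the parabola $\{(x,x^2):0\le x\le1\}$ from the criteria $f(x_1,t)+C(x_2-x_1^2)$, which are concave for large $C$. Thus neither a convex feasible set nor concave criteria suffice alone. $\diamondsuit$

## 4. Proper Efficiency Outside a Fixed Null Set

In all proofs we translate $Y$ so that $\bar y=0$. Since $T$ has a countable base, each tradeoff function is the supremum of countably many of its defining ratios. It is therefore the increasing limit of *finite envelopes* $G$, by which we mean maxima of finitely many ratios that include the zero function. By monotone convergence, bounds on $\int G$ or on the measure of $\{G>\delta\}$ pass to the tradeoff function.

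### 4.1. Characterization Using Weighting Methods

Our main theorem compares each gain with the expected loss, which may be much smaller than the worst-case loss. The proof reduces the question to finitely many criteria and then uses the counting argument of sample compression and scenario optimization [4, 5, 10]. The selection by a generic linear function in Step 2 follows [1, proof of Theorem 2.2].

**Theorem 2.** *Let $\eta(Y)\le h$, let $\bar y$ be optimal in $(\mathrm P_w)$, and let $\mathrm dQ=w\,\mathrm d\lambda$. Then*

$$\int_T M_Q\,\mathrm dQ\le180\,(h-1).$$

*In particular, outside one null set, $M_Q(t)$ is finite and*

$$y(t)-\bar y(t)\le M_Q(t)\int_T(\bar y-y)^+\,\mathrm dQ\qquad\text{for all }y\in Y.$$

*Proof. Step 1: Reduction to finitely many criteria.* Let $G=\max_{i\le p}y_i/L_Q(y_i)$ be a finite envelope. Partition $T$ into Borel sets $A_i$ on which the $i$th ratio equals $G$, and put

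$$s_i=\int_{A_i}G\,\mathrm dQ\ge0,\qquad S=\sum_i s_i,\qquad r=h-1,\qquad m=3r.$$

Suppose, for a contradiction, that $S>180r$. Let $Z\subseteq\mathbb R^{p+1}$ be the image of $Y$ under

$$y\mapsto\Big(\int_{A_1}y\,\mathrm dQ,\ \dots,\ \int_{A_p}y\,\mathrm dQ,\ -L_Q(y)\Big).$$

Proposition 1 gives $\eta(Z)\le h$. Each $(z,-\gamma)\in Z$ satisfies $\sum_i z_i\le0$ and $\sum_i z_i^-\le\gamma$. These inequalities persist on the closed convex cone $\Gamma$ generated by $Z$, so

$$\sum_i z_i^+\le\sum_i z_i^-\le\gamma\qquad\text{for all }(z,-\gamma)\in\Gamma.\tag{3}$$

For each $i$ with $s_i>0$, dividing the image of $y_i$ by $L_Q(y_i)$ gives a point $(z^i,-1)\in\Gamma$ with $z^i_i=s_i$.

By (3), the convex set

$$K=\{z:(z,-\gamma)\in\Gamma\text{ for some }\gamma\le m\}$$

is compact. Say that $z$ *meets* the index $i$ if $z_i\ge s_i/2$. For $J\subseteq\{1,\dots,p\}$, let $K_J$ consist of the points of $K$ that meet all indices in $J$.

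*Step 2: Compression to $r$ indices.* The support function of each nonempty $K_J$ is differentiable almost everywhere. We can therefore choose a strictly positive vector $c$ such that $\langle c,\cdot\rangle$ has a unique maximizer $\hat z(J)$ on every nonempty $K_J$. We claim that each such $J$ contains a set $B$ with $|B|\le r$ and $\hat z(B)=\hat z(J)$.

If not, then uniqueness and $K_J\subseteq K_B$ give $\epsilon>0$ such that

$$\langle c,\hat z(B)\rangle\ge\langle c,\hat z(J)\rangle+\epsilon\qquad\text{for all }B\subseteq J\text{ with }|B|\le r.$$

Consider the nondecreasing linear map and the target vector

$$\Lambda(z,-\gamma)=\big((z_i)_{i\in J},\ \langle c,z\rangle,\ -\gamma\big),\qquad a=\big((s_i/2)_{i\in J},\ \langle c,\hat z(J)\rangle+\epsilon,\ -m\big).$$

On any set of at most $h$ coordinates, $a$ is dominated by a point of $\Lambda\Gamma$. Indeed, if the coordinate $\langle c,z\rangle$ is not selected, use $\hat z(J)$. Otherwise the selected coordinates in $J$ form a set $B$ with $|B|\le r$, and we use $\hat z(B)$.

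Corollary 1, applied to $\Lambda Z$, now gives $a\in\operatorname{cl}(\Lambda\Gamma-\mathbb R_+^{|J|+2})$. Along an approximating sequence from $\Gamma$ we have $\limsup\gamma\le m$, so the sequence is bounded by (3). A cluster point yields $z\in K_J$ with $\langle c,z\rangle\ge\langle c,\hat z(J)\rangle+\epsilon$. This contradiction proves the claim. Uniqueness also gives $\hat z(B')=\hat z(J)$ whenever $B\subseteq B'\subseteq J$.

*Step 3: Sampling.* Draw indices $i_1,\dots,i_m$ independently, each equal to $i$ with probability $s_i/S$. Put $\beta=2m/S<1/30$. By (3), a fixed $z\in K$ meets a random index with probability

$$\sum_{i:\,z_i\ge s_i/2}\frac{s_i}S\le\frac2S\sum_i z_i^+\le\beta.\tag{4}$$

Call a position $l\in\{1,\dots,m\}$ *bad* if

$$\sum_{l'\ne l}\big(z^{i_{l'}}_{i_l}\big)^->s_{i_l}/2,$$

and *good* otherwise. Given $i_{l'}=j$, the expectation of $(z^j_{i_l})^-/s_{i_l}$ is at most $\sum_i(z^j_i)^-/S\le1/S$. By Markov's inequality, each position is bad with probability at most $\beta$. A second application shows that at least $2r$ positions are good with probability at least $1-3\beta>9/10$.

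On this event, the point $\sum_l z^{i_l}\in K$ meets the indices at $2r$ good positions. Applying Step 2 to those indices gives disjoint sets $I,I'$ of $r$ positions each with the following property: the point $\hat z(\{i_l:l\in I\})$ exists and meets $i_l$ for every $l\in I'$.

For a fixed pair $(I,I')$, conditioning on the indices at $I$ and using (4) shows that this property has probability at most $\beta^r$. There are $(3r)!/(r!)^3\le27^r$ such pairs. Hence

$$\frac9{10}<(27\beta)^r<\Big(\frac9{10}\Big)^r,$$

which is impossible. $\square$

Linear growth in $h$ is necessary.

**Example 2.** Let $X=\mathbb R^n$, let $Q=\lambda$ be uniform on $T=\{\pm e_1,\dots,\pm e_n\}$, and put $f(x,t)=\langle x,t\rangle$. The origin is optimal, and the expected loss of $x$ is $\|x\|_1/(2n)$. Thus $M_Q\equiv2n=2(h-1)$ for $h=n+1$. $\diamondsuit$

For convex problems, Theorem 2 has a converse. Its proof uses the duality between gain-loss ratios and bounds on densities, known from Bernardo and Ledoit [2].

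**Theorem 3.** *Suppose that $\eta(Y)<\infty$ and that every convex combination of outcomes is dominated by an outcome. Both conditions hold for concave problems on convex sets $X\subseteq\mathbb R^n$. Let $\bar y\in Y$.*

*(i) $\bar y$ is optimal in $(\mathrm P_w)$ for some bounded weight function if and only if it is properly efficient in mean.*

*(ii) $\bar y$ is optimal in $(\mathrm P_w)$ for some weight function with $0<\inf w\le\sup w<\infty$ if and only if it is efficient and $\int_T M_\lambda\,\mathrm d\lambda<\infty$.*

*Proof.* If $w$ is bounded, then $L_Q\le(\sup w)L_\lambda$, and so $M_\lambda\le(\sup w)M_Q$. Both "only if" statements follow from Theorem 2.

Conversely, choose a Borel function $g:T\to(0,1]$ with $\int gM_\lambda\,\mathrm d\lambda\le1$. In (i), take $g=1/(1+M_\lambda)$ where $M_\lambda$ is finite and $g=1$ elsewhere. In (ii), take a sufficiently small constant. Since $y^+\le M_\lambda L_\lambda(y)$ almost everywhere,

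$$\int gy^+\,\mathrm d\lambda-\int y^-\,\mathrm d\lambda\le0\qquad\text{for all }y\in Y.\tag{5}$$

The left side is nondecreasing in $y$, so (5) also holds on $\operatorname{conv}Y$.

The set $V=\{\omega\in L^\infty(\lambda):g\le\omega\le1\}$ is convex and weak* compact, and the left side of (5) equals $\min_{\omega\in V}\int\omega y\,\mathrm d\lambda$. The minimax theorem [16] applies to a separately continuous bilinear form on two convex sets, one of which is compact. It gives

$$\min_{\omega\in V}\ \sup_{y\in\operatorname{conv}Y}\int\omega y\,\mathrm d\lambda=\sup_{y\in\operatorname{conv}Y}\ \min_{\omega\in V}\int\omega y\,\mathrm d\lambda\le0.$$

Choose a Borel representative of a minimizer with $g\le\omega\le1$ everywhere. Then $w=\omega/\int\omega\,\mathrm d\lambda$ has the required properties. $\square$

The use of expected loss is essential here. The next example shows that the obstruction found in [9, Example 4] occurs already with one decision variable.

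**Example 3.** Let $X=T=[0,1]$ with Lebesgue measure, and let $f(x,t)=\min\{x,t-x\}$. Relative to $\bar y=f(0,\cdot)=0$, the decision $x$ has worst-case loss $x$. Hence $M\le1$, and $\bar y$ is properly efficient in the sense of Winkler. However, dominated convergence gives $x^{-1}\int wf(x,\cdot)\,\mathrm d\lambda\to1$ as $x\downarrow0$, so $\bar y$ is optimal for no weight function. Consistently with Theorem 3, the expected loss is $x^2/2$, and $M_\lambda(t)=\infty$ for all $t>0$. $\diamondsuit$

### 4.2. Characterization Using Augmented Tchebycheff Norms

For worst-case losses, we can determine the exact constants and treat both scalarizations together.

**Theorem 4.** *Let $T$ be compact, let $\eta(Y)\le h$, and let $\bar y$ be efficient. Suppose that (2) holds for some Borel probability measure $Q$, not necessarily given by a weight function, and some $\kappa\ge0$. Then*

$$\int_T M\,\mathrm dQ\le(1+\kappa)(h-1),\qquad\text{and}\qquad Q(M>\delta)\le\frac{(1+\kappa)(h-1)}{1+\delta}\quad\text{for }\delta\ge h-1.$$

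*This applies with $\kappa=0$ to solutions of $(\mathrm P_w)$ and with $\kappa=\alpha\sup v$ to solutions of $(\mathrm P_\infty)$.*

*Proof.* Let $G$ be a finite envelope of $M$. Partition $T$ into finitely many Borel sets so that, on each one, $G$ agrees with a single ratio $\xi_y$ and either $G>\delta$ throughout or $G\le\delta$ throughout. Let $A_1,\dots,A_p$ be the sets of positive $Q$-measure, and let $Z$ be the image of $Y$ under

$$y\mapsto z=\Big(\frac1{Q(A_1)}\int_{A_1}y\,\mathrm dQ,\ \dots,\ \frac1{Q(A_p)}\int_{A_p}y\,\mathrm dQ,\ -L(y)\Big).$$

Then $\eta(Z)\le h$ by Proposition 1, and $\max_j z_j^-=L(y)$. By (2),

$$q=\frac{(Q(A_1),\dots,Q(A_p),\kappa)}{1+\kappa}\in W(Z).$$

For $i\le p$, the number $m_i$ in Corollary 2 is at least the average of $G$ over $A_i$. That corollary therefore gives both bounds for $G$, and hence for $M$. The last statement follows from Proposition 2. $\square$

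To compare Definitions 2 and 3, we also need to reduce the number of competitors in a mixture.

**Lemma 2.** *Let $T$ be compact, let $\eta(Y)\le h$, and let $\bar y=0$ be efficient. Every finite combination $\sum_i\mu_iy_i$ with $\mu_i\ge0$ and $y_i\in Y$ is dominated by such a combination with at most $h-1$ terms and no larger total loss $\sum_i\mu_iL(y_i)$.*

*Proof.* It suffices to reduce $h$ terms to $h-1$. Apply (1) to $y_0=0,y_1,\dots,y_h$, and omit the coefficient of $y_0$ from each $\theta^j$. The resulting outcome $y$ satisfies

$$y\ge\sum_{i=1}^h\theta^j_iy_i,\qquad L(y)\le\sum_{i=1}^h\theta^j_iL(y_i)\qquad\text{for }j=0,\dots,h.$$

Thus, for $s\ge0$, subtracting $s\theta^j$ from $\mu$ and adding the term $sy$ neither decreases the combination nor increases its total loss.

Do this first with $\theta^0\ne0$, taking the largest $s$ that keeps $\mu$ nonnegative. Some coefficient $\mu_b$ then vanishes. If $\theta^b=0$, then $y\ge0$, so $y=0$ by efficiency and at most $h-1$ terms remain. Otherwise, repeat the operation with $\theta^b$. Since $\theta^b_b=0$, a second coefficient vanishes while $\mu_b$ stays zero. Two terms have been removed, and only a multiple of $y$ has been added. $\square$

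**Theorem 5.** *Let $T$ be compact, let $\eta(Y)\le h$, and let $\bar y$ be efficient. For every $\delta\ge0$,*

$$\lambda\big(M>(h-1)(1+\delta)\big)\le(h-1)\sup_{y\in Y}\lambda(\xi_y>\delta).\tag{6}$$

*Moreover, the following statements are equivalent.*

*(a) $\bar y$ is properly efficient almost everywhere.*

*(b) $\bar y$ is pointwise properly efficient.*

*(c) $\bar y$ is optimal in $(\mathrm P_\infty)$ for some $w,\alpha,u,v$.*

*In (c), any continuous function $u>\bar y$ may be prescribed.*

*Proof.* Let $G$ be a finite envelope of $M$, and let $\epsilon>0$. We claim that some $\zeta\in\operatorname{conv}\{\xi_y:y\in Y\}$ satisfies

$$G<(h-1)(1+\zeta)+\epsilon\quad\text{on }T.\tag{7}$$

Otherwise, the convex set of functions $(h-1)(1+\zeta)+\epsilon-G$ misses the open cone of strictly positive functions in $\mathcal C(T)$. The Hahn-Banach and Riesz theorems then give a Borel probability measure $Q$ with

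$$(h-1)\Big(1+\int\xi_y\,\mathrm dQ\Big)+\epsilon\le\int G\,\mathrm dQ\qquad\text{for all }y\in Y.$$

The number $\kappa=\sup_y\int\xi_y\,\mathrm dQ$ is therefore finite. It is nonnegative and satisfies (2), yet $\int G\,\mathrm dQ\ge(1+\kappa)(h-1)+\epsilon$. This contradicts Theorem 4 and proves (7).

The function $\zeta$ is a nonnegative combination of outcomes with total loss at most one. By Lemma 2, there are outcomes $y_1,\dots,y_{h-1}$ with

$$\zeta\le\max\{0,\xi_{y_1},\dots,\xi_{y_{h-1}}\}.$$

Hence $\{G>(h-1)(1+\delta)+\epsilon\}$ is contained in the union of the $h-1$ sets $\{\xi_{y_j}>\delta\}$. Letting $\epsilon\downarrow0$ and $G\uparrow M$ proves (6).

Letting $\delta\to\infty$ in (6) shows that (a) implies (b). Proposition 2 shows that (c) implies (a). Finally, assume (b). Choose a weight function proportional to $1/(1+M)$ almost everywhere, so that $\kappa=\int wM\,\mathrm d\lambda<\infty$. Following [9, Theorem 3], take $v=1/(u-\bar y)$, and choose $\alpha\ge\kappa/\min v$. The objective value at $y$ minus that at $\bar y=0$ is

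$$\int wy\,\mathrm d\lambda-\alpha\sup(-vy)\le(\kappa-\alpha\min v)L(y)\le0.$$

This proves (c). $\square$

Theorem 5 is consistent with the negative result in [9, Example 6], where the weight function is fixed in advance.

### 4.3. Sharpness for General Feasible Sets

The constants in Theorem 4 cannot be improved on any closed feasible set.

**Theorem 6.** *Let $X\subseteq\mathbb R^n$ be closed, let $2\le h\le H(X)$, and let $\kappa\ge0$. There are concave problems on $X$ with $h$ scenarios, and solutions of $(\mathrm P_\infty)$ with $\alpha=\kappa$ and $v=1$, for which $\int M\,\mathrm dQ$ exceeds any prescribed number below $(1+\kappa)(h-1)$. If $1+\delta\ge(1+\kappa)(h-1)$, then $Q(M>\delta)$ can likewise exceed any number below $(1+\kappa)(h-1)/(1+\delta)$.*

*Proof.* Since $H(X)\ge h$, there is a minimal family of $p\ge h$ convex sets with no common point in $X$. Choose $x_j\in X$ in all of them except the $j$th. The polytopes $K_j=\operatorname{conv}\{x_i:i\ne j\}$ also have no common point in $X$.

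Put $g_j(x)=-\operatorname{dist}(x,K_j)$. These functions are concave, and their sum tends to $-\infty$ as $\|x\|\to\infty$. The sum thus attains its maximum over $X$ at some $\bar x$, and $g_l(\bar x)<0$ for some $l$. The cone $W(g(X)-g(\bar x))$ contains $\mathbf 1$, so it has a vector $\omega$ on an extreme ray with $\omega_l>0$. If $\omega_j=0$ for some $j$, then $\langle\omega,g(x_j)\rangle=0>\langle\omega,g(\bar x)\rangle$, which is impossible. Hence $\omega$ is strictly positive.

Set $z_j(x)=\omega_j(g_j(x)-g_j(\bar x))$ and $Z=z(X)$. Then $\mathbf 1$ spans an extreme ray of $W(Z)$. Fix $\tau>0$ and $\gamma>(1+\kappa)(h-1)$, and apply Lemma 1 with $\epsilon=\tau/(\gamma+h)$. On $T=\{0,\dots,h-1\}$, define

$$f(x,0)=\Big\langle\tau\mathbf 1-\sum_{i=1}^{h-1}c^i,\ z(x)\Big\rangle,\qquad f(x,i)=f(x,0)+\gamma\langle c^i,z(x)\rangle\quad\text{for }i\ge1.$$

Each criterion is a nonnegative combination of the functions $z_j$, so it is concave and vanishes at $\bar x$.

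Let $Q=\lambda$ give mass $\rho=(1+\kappa)/\gamma$ to each $i\ge1$ and the remaining positive mass to $0$. For $x\in X$,

$$\int f(x,\cdot)\,\mathrm dQ+\kappa\min_t f(x,t)\le\int f(x,\cdot)\,\mathrm dQ+\kappa f(x,0)=-(1+\kappa)\tau\,\sigma(z(x))\le0.$$

Thus $\bar x$ solves $(\mathrm P_\infty)$ with $\alpha=\kappa$, $v=1$ and any constant $u$.

For $1\le j\le h-1$, choose $x\in X$ with $z(x)=z^j$, and put $\tau_j=\tau s_j\sigma(z^j)\in[0,\tau]$. Then $s_jf(x,t)=-(1+\tau_j)$ for $t\ne j$, whereas $s_jf(x,j)=\gamma-(1+\tau_j)$. Hence $M(j)\ge\gamma/(1+\tau)-1$, and

$$\int M\,\mathrm dQ\ge(h-1)\Big(\frac{1+\kappa}{1+\tau}-\rho\Big).$$

Letting $\gamma\to\infty$ and $\tau\downarrow0$ proves the first statement. For the second, take $\gamma=(1+\delta)(1+\tau)^2$. Then $Q(M>\delta)\ge(h-1)\rho$, and we let $\tau\downarrow0$. $\square$

Finally, the null set cannot be removed, and no higher moment is guaranteed, even in one variable.

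**Example 4.** Let $X=T=[0,1]$, with Lebesgue measure and $w=1$. Let $g=-1$ on $[1/2,1]$. On $[0,1/2)$, let $g$ be any lower semicontinuous function with values in $[0,\infty]$ and integral at most $1/2$. Define

$$g_s(t)=\inf_{t'\in T}\big\{g(t')+|t-t'|/\sqrt s\big\},\qquad f(x,t)=\int_0^x g_s(t)\,\mathrm ds.$$

We have $-1\le g_s\le-1+1/\sqrt s$, and $g_s$ increases to $g$ as $s\downarrow0$. Hence $f$ is concave in $x$ and Lipschitz in $t$. Since $f(x,\cdot)\le xg$, the decision $0$ is optimal. The worst-case loss of $x$ is $x$, attained at $t=1$, so $M=g^+$. This function may be infinite on a dense subset of $[0,1/2]$ and may have no finite moment of order greater than one. $\diamondsuit$

## 5. Conclusion

For outcome sets with finite Helly number, expected-value optimization bounds the tradeoffs against all competitors at once in each scenario outside one null set. The bounds are independent of the distribution and of the number of scenarios. The two scalarizations also correspond to two measures of loss. Expected loss characterizes weighting with bounded densities for convex problems, whereas worst-case loss characterizes the augmented Tchebycheff method for compact scenario sets.

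The constants for worst-case loss are exact. For expected loss, we have shown only that the best constant lies between $2(h-1)$ and $180(h-1)$, and its exact value remains open.
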